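\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Bounds on Mutual Information from\\ Decoders with Reweighted Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The confusion matrix of the maximum a posteriori decoder for $n$ signals can leave mutual information undetermined by nearly $\log n$. The same channel outputs can, however, be decoded again under other assumed priors. We ask how many such confusion matrices, each known exactly, are needed to close the gap. If the assumed prior is drawn at random from a suitable law, one matrix gives an unbiased estimate of mutual information with mean absolute error below $3$ bits, for every channel and every finite $n$. With $k$ matrices the error is $O(\sqrt{\log k/k})$, and we find the exact worst case of this estimator under every convex loss. If the priors are chosen deterministically, even adaptively, the best guaranteed gap for $k\le n/3$ is $\log(n/k)$, up to $\pm(\log\log(n/k)+O(1))$. Any fixed accuracy thus takes $\Theta(n)$ deterministic decoders, but only a bounded number of random ones if the error is measured in the mean.
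\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ecoding} is a common way to measure how much a channel output $Y$ tells about a signal $X$. Its result is a confusion matrix, the joint distribution of signals and decodes. Hled\'ik, Sokolowski and Tka\v{c}ik \cite{Hledik} found the largest mutual information $I(X;Y)$ compatible with the confusion matrix of the maximum a posteriori (MAP) decoder. The data processing inequality gives the smallest. Both bounds are tight, so a narrower interval requires a different measurement.

Here we keep the channel and change only the prior that the decoder assumes. Each assumed prior gives its own confusion matrix, and we ask how many of these matrices determine $I(X;Y)$ to a given accuracy. To our knowledge this has not been asked before. The answer, stated in Sec.~\ref{sec_statement}, depends on whether the priors may be random. For random priors the number does not grow with the number of signals (Sec.~\ref{sec_random}). For deterministic priors it grows linearly (Secs.~\ref{sec_lower} and \ref{sec_upper}).

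\subsection{Equivocation and weighted probabilities of error}

We work mostly with the equivocation $H(X|Y)=H(X)-I(X;Y)$, since any confusion matrix reveals $H(X)$. The minimal probability of error bounds the equivocation from above by Fano's inequality \cite{Cover}, and from below by the inequality of Kovalevsky \cite{Kovalevsky,Tebbe,Feder}. Extensions are given in \cite{Ho,Sason}, and \cite{Hledik} uses the whole confusion matrix. For $n$ signals, the interval left by this matrix has worst-case length $\log n-\log\log n+O(1)$. Sharper conclusions have been drawn from further data, such as the several largest posterior probabilities \cite{Prasad}, or from assumptions on the channel, such as a high-dimensional limit \cite{Zheng}.

For a binary signal, it is classical that equivocation is an integral of cost-weighted error probabilities \cite{Schervish,Liese}. Multiclass relations between risks and divergences are studied in \cite{Garcia}, and \cite{Molchanov} links the error probability, as a function of the prior, to max-stable laws. Zhang and Bates \cite{Zhang} recently gave an integral representation of mutual information for any $n$, using decoders that return sets of signals. Our decoders return a single signal.

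Two ideas from other fields are closest to our random construction. First, if log-probabilities are perturbed by centered Gumbel noise, the mean perturbation at the maximizer equals the entropy \cite{Hazan}. This already gives an unbiased estimate of equivocation, but its error can be of order $\log n$ (Sec.~\ref{sec_comments}). Second, Clifford and Cosma \cite{Clifford} estimate the entropy of a data stream from a weighted sum of maximally skewed $1$-stable variables, whose location is shifted by the entropy of the weights. That sum is linear in the distribution, so its average over posteriors says nothing about the channel. We use a similar sum with its largest term removed. This is exactly what a MAP decoder reports as its weighted error.

\subsection{Motivation: narrowing the gap left by decoding}

When the output space is too large for $p(x,y)$ to be tabulated, one trains a decoder and records its confusion matrix \cite{Borst}. Many decoders accept class weights, so they can be rerun under another assumed prior without a new experiment. It is then useful to know which weights to choose, how to combine the results, and how many runs are needed. As in \cite{Hledik}, we assume optimal decoders and exactly known confusion matrices.

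\section{Statement of the bounds}\label{sec_statement}

The signal $X$ takes values in $\{1,\dots,n\}$ with $n\ge2$, and $Y$ is arbitrary. Information is in nats unless bits are mentioned. For weights $w\in(0,\infty)^n$, let $g_w(y)$ be the smallest $x$ that maximizes $w_x\,p(x|y)$. This is the MAP decoder for the assumed prior proportional to $w_x\,p(x)$. Its confusion matrix and its weighted error are
\begin{equation}
p_w(x,\hat x)=\Pr\big(X=x,\ g_w(Y)=\hat x\big),\qquad
\epsilon_w=\sum_{x\ne\hat x}w_x\,p_w(x,\hat x).
\end{equation}

Our random weights are $W_x=1/E_x$, where $E_1,\dots,E_n$ are independent exponential variables of mean one. For independent copies $W^1,\dots,W^k$ of $W$, put
\begin{equation}
\hat H_k=\frac1k\sum_{j=1}^k\epsilon_{W^j}.
\end{equation}
The error of $\hat H_k$ is governed by one universal variable. Let $T_1<T_2<\dots$ be a Poisson process of rate one on $(0,\infty)$, let $\gamma$ be Euler's constant, and define
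\begin{equation}\label{eq_xi}
\xi=\lim_{R\to\infty}\Big(\sum_{i\ge2:\ T_i\le R}\frac1{T_i}-\ln R\Big)-\gamma .
\end{equation}
Write $\bar\xi_k$ for the average of $k$ independent copies of $\xi$.

\begin{theorem}[Random priors]\label{thm_random}
For every joint distribution of $X$ and $Y$, fixed before the weights are drawn, $\E\hat H_k=H(X|Y)$. For every convex $f:\mathbb R\to\mathbb R$,
\begin{equation}\label{eq_convex}
\E f\big(\hat H_k-H(X|Y)\big)\le \E f(\bar\xi_k),
\end{equation}
and the right side is the supremum of the left side over all $n$ and all joint distributions. In particular,
\begin{align}
\E\big|\hat H_1-H(X|Y)\big|&\le \frac2e+\frac{\pi}{\sqrt6}<3\ln2, \label{eq_three}\\
\E\big|\hat H_k-H(X|Y)\big|&\le \frac{4+\sqrt{\ln k}}{\sqrt k}, \label{eq_rate}\\
\Pr\big(\hat H_1\le H(X|Y)-b\ln 2\big)&\le 2\exp(-2^{\,b-3})\qquad(b\ge3). \label{eq_tail}
\end{align}
\end{theorem}

Now consider deterministic procedures. Such a procedure knows $p(x)$ and chooses $w^1,\dots,w^k$ in turn, seeing each matrix $p_{w^j}$ before its next choice. It must then output an interval that contains $I(X;Y)$. Let $\Gamma(n,k)$ be the infimum of the interval lengths that a procedure can guarantee for all joint distributions with $n$ signals.

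\begin{theorem}[Deterministic priors]\label{thm_det}
For $1\le k\le n/3$,
\begin{equation}\label{eq_few}
\ln\frac nk-\ln\ln\frac nk-3\ \le\ \Gamma(n,k)\ \le\ \ln\frac nk+\ln\ln\frac nk+90 .
\end{equation}
There are absolute constants $c,C>0$ such that for $k\ge n$,
\begin{equation}\label{eq_many}
c\Big(\frac nk\Big)^2\ \le\ \Gamma(n,k)\ \le\ C\sqrt{\frac nk}\,\Big(\ln\frac{ek}{n}\Big)^{3/2}.
\end{equation}
The lower bounds hold even for uniform $X$. The upper bounds hold with weights that depend only on $n$ and $k$.
\end{theorem}

\subsection{Comments on the bounds}\label{sec_comments}

Fix an accuracy $\eta>0$ and let $n$ grow. By Theorem~\ref{thm_det}, a guaranteed interval of length $\eta$ takes $\Theta(n)$ confusion matrices. With $n^{o(1)}$ matrices, a fraction $1-o(1)$ of the trivial range $[0,\ln n]$ can remain open. By \eqref{eq_rate}, a mean error of $\eta$ takes a number of matrices that depends on $\eta$ alone. The two statements are compatible because the difficult channels in Theorem~\ref{thm_det} depend on the weights.

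For $k=1$ the lower bound in \eqref{eq_few} is sharp up to a constant. Indeed, the usual error probability $\epsilon$ satisfies $-\ln(1-\epsilon)\le H(X|Y)\le\ln2+\epsilon\ln n$, and these two bounds differ by at most $\ln n-\ln\ln n$.

One side of Theorem~\ref{thm_random} does not need optimal decoding. No decoder has a smaller weighted error than $g_W$. Hence $H(X)$ minus the weighted error of \emph{any} decoder, which may depend on $W$, is at most $I(X;Y)$ in the mean. By \eqref{eq_tail}, it exceeds $I(X;Y)$ by $6$ bits with probability below $10^{-3}$. Unlike Fano's inequality, this statement has no term that depends on $n$.

The choice of statistic matters. The identity of \cite{Hazan} suggests the average of $\ln W_{g_W(Y)}-\gamma$ over $Y$, which is also unbiased and can be read from the same matrix. Suppose that the posterior is always $q=(\frac12,\frac1{2(n-1)},\dots,\frac1{2(n-1)})$. That statistic is then $-\ln q_{\hat X}$, with $\hat X$ distributed as $q$, plus an independent centered Gumbel variable. Its mean absolute error is at least $\frac12\ln(n-1)$.

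\subsection{Example calculation}

Let $X$ be uniform. In channel A, the output equals $X$ with probability $2/3$ and is otherwise uniform on the other signals. In channel B, the output is a uniformly random pair $(a,b)$ of distinct signals, with posterior probabilities $2/3$ and $1/3$. The two channels have the same MAP confusion matrix. Their equivocations are $h+\frac13\ln(n-1)$ and $h$, where $h$ is the entropy of $(2/3,1/3)$. Their weighted errors are
\begin{equation}
\epsilon^{A}_w=\frac1{3n}\sum_b w_b-\frac1n\sum_a\Big(\frac{\max_{b\ne a}w_b}{3(n-1)}-\frac{2w_a}3\Big)_+,\qquad
\epsilon^{B}_w=\frac1{n(n-1)}\sum_{a\ne b}\min\Big(\frac{2w_a}3,\frac{w_b}3\Big).
\end{equation}
Both equal $1/3$ when all weights are one. Now take $w=W$ and let $n\to\infty$. The decoder for B can avoid missing a heavily weighted signal, and $\epsilon^B_W\to h$. The decoder for A rarely can. Since the weights average to $\ln n+O(1)$ in probability, $\epsilon^A_W=\frac13\ln n+O(1)$ in probability.

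\section{Proof of the bound for random priors}\label{sec_random}

For a probability vector $q$ and nonnegative weights $w$, let
\begin{equation}
r(w,q)=\sum_x w_xq_x-\max_x w_xq_x=\min_{\hat x}\sum_{x\ne\hat x}w_xq_x .
\end{equation}
This function is nondecreasing in each $w_x$. The weighted error $\epsilon_w$ and the equivocation are the averages of $r(w,q)$ and of $H(q)$ over the posterior $q=p(\cdot|Y)$. We therefore compare $r$ and $H$ for a single $q$.

\subsection{A quick proof of unbiasedness}

Let $q_x>0$. Given $E_x=t$, the term $W_xq_x$ is the largest with probability $e^{-t(1-q_x)/q_x}$. By Frullani's integral,
\begin{equation}\label{eq_mean}
\E\,r(W,q)=\sum_{x:\,q_x>0}q_x\int_0^\infty\frac{e^{-t}-e^{-t/q_x}}{t}\,dt=\sum_{x:\,q_x>0}q_x\ln\frac1{q_x}=H(q).
\end{equation}
Averaging over $Y$ gives $\E\hat H_k=H(X|Y)$.

\subsection{Size of the error}

We first record some properties of $\xi$. Given $T_i=t$, the later points form a Poisson process on $(t,\infty)$. The compensated sum
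\[
S_i=\lim_{R\to\infty}\Big(\sum_{l>i:\ T_l\le R}\frac1{T_l}-\ln\frac R{T_i}\Big)
\]
is then the almost sure limit of an $L^2$-bounded martingale. Its conditional mean is zero and its conditional variance is $\int_t^\infty u^{-2}du=1/t$. So the limit \eqref{eq_xi} exists, and
\begin{equation}\label{eq_split}
\xi=S_1-\ln T_1-\gamma=\Big(\frac1{T_2}-1\Big)+\big(S_2-\ln T_2+1-\gamma\big).
\end{equation}
Since $\E T_1^{-1/2}<\infty$ and $\E\ln T_1=-\gamma$, the variable $\xi$ is integrable, with $\E[\xi|T_1]=-\ln T_1-\gamma$ and $\E\xi=0$.

\subsection*{Proposition 1: the error is a summand of $\xi$}

For every $q$, we can construct $W$ together with variables $\xi,\xi_1,\dots,\xi_n$, each distributed as in \eqref{eq_xi}, such that $\xi_1,\dots,\xi_n$ are independent and
\begin{equation}\label{eq_coupling}
\xi=r(W,q)-H(q)+\sum_xq_x\xi_x,\qquad \E[\xi_x|W]=\ln W_x-\gamma .
\end{equation}
This is a version of the stability identity of \cite{Clifford} that keeps track of the largest terms.

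\begin{IEEEproof}
Take independent Poisson processes $\Pi_1,\dots,\Pi_n$ of rate one. Let $E_x=1/W_x$ be the first point of $\Pi_x$, and let $\xi_x$ be \eqref{eq_xi} computed from $\Pi_x$. This gives the second identity.

For $q_x>0$, dividing the points of $\Pi_x$ by $q_x$ gives a process of rate $q_x$. The union $\Pi$ of these processes has rate one, and we compute $\xi$ from $\Pi$. Almost surely, as $R\to\infty$,
\[
\sum_{T\in\Pi,\ T\le R}\frac1T
=\sum_{x:\,q_x>0}q_x\sum_{T\in\Pi_x,\ T\le q_xR}\frac1T
=\sum_{x:\,q_x>0}q_x\big(W_x+\xi_x+\ln(q_xR)+\gamma\big)+o(1).
\]
The first point of $\Pi$ contributes $\max_xW_xq_x$ to the left side. Subtracting this term and $\ln R+\gamma$ gives the first identity.
\end{IEEEproof}

\subsection*{Proposition 2: the other summands increase every convex loss}

Let $\Delta=r(W,q)-H(q)$. Then $\E f(\Delta)\le\E f(\xi)$ for every convex Lipschitz function $f$.

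\begin{IEEEproof}
Let $f'$ be the right derivative of $f$. Apply Jensen's inequality given $W$ to \eqref{eq_coupling}, and then use the tangent line at $\Delta$:
\[
\E f(\xi)\ \ge\ \E f\Big(\Delta+\sum_xq_x(\ln W_x-\gamma)\Big)\ \ge\ \E f(\Delta)+\sum_xq_x\,\E\big[f'(\Delta)(\ln W_x-\gamma)\big].
\]
Fix all weights except $W_x$. Both $f'(\Delta)$ and $\ln W_x-\gamma$ are nondecreasing functions of $W_x$, so their covariance is nonnegative. The second has mean zero. Hence every term of the last sum is nonnegative.
\end{IEEEproof}

The error $\epsilon_W-H(X|Y)$ is the average of $\Delta$ over the posterior. By Jensen's inequality, Proposition 2 gives \eqref{eq_convex} for $k=1$ and Lipschitz $f$. For larger $k$, replace the $k$ independent errors by copies of $\xi$ one at a time.

For tightness, let $X$ be uniform and independent of $Y$. By \eqref{eq_coupling}, each of the $k$ errors differs from a copy of $\xi$ by $\frac1n\sum_x\xi_x$, which tends to zero in $L^1$ as $n\to\infty$. So the left side of \eqref{eq_convex} tends to the right side. Finally, any convex $f$ is an increasing limit of convex Lipschitz functions. Both the inequality and its tightness extend to $f$ by monotone convergence.

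\subsection*{Numerical consequences}

The point $T_2$ has density $te^{-t}$, with $\E\ln T_2=1-\gamma$ and $\operatorname{Var}\ln T_2=\pi^2/6-1$. Also $\E[1/T_2]=1$ and $\E|1/T_2-1|=2/e$. The last bracket in \eqref{eq_split} therefore has mean zero and variance $\pi^2/6$. This gives \eqref{eq_three}.

For \eqref{eq_rate}, split $1/T_2$ according to whether $T_2<a$, where $a=k^{-1/2}$. The part with $T_2<a$ has mean at most $a$. The other part has second moment $\int_a^\infty e^{-t}t^{-1}dt\le\frac12\ln k+1/e$. Centering each part,
\[
\sqrt k\;\E|\bar\xi_k|\le2+\sqrt{\tfrac12\ln k+1/e}+\pi/\sqrt6\le4+\sqrt{\ln k}.
\]

For \eqref{eq_tail}, let $s\ge1$. Campbell's formula, Fatou's lemma and $e^{-v}-1+v\le\min(v,v^2/2)$ give
\[
\ln\E[e^{-s\xi}\,|\,T_1=t]\le s(\ln t+\gamma)+\int_t^\infty\Big(e^{-s/u}-1+\frac su\Big)du\le s\big(\ln\max(s,t)+\gamma+\tfrac12\big).
\]
Since $\E T_1^s\le s^s$, we get $\E e^{-s\xi}\le2s^se^{(\gamma+1/2)s}$. Take $s=2^{b-3}$ and apply \eqref{eq_convex} and Markov's inequality. The probability in \eqref{eq_tail} is at most $2e^{(\gamma+1/2-\ln8)s}\le2e^{-s}$. This completes the proof of Theorem~\ref{thm_random}.

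\section{Proof of the lower bounds by merging of outputs}\label{sec_lower}

Fix a deterministic procedure and a pair $(X,Y)$. Let $w^1,\dots,w^k$ be the weights that the procedure chooses for this pair. We merge all outputs that have the same list of decodes, obtaining
\[
Y'=\big(g_{w^1}(Y),\dots,g_{w^k}(Y)\big).
\]

\subsection*{Proposition 3: merging is undetected and leaves few outputs}

The procedure returns the same interval for $(X,Y')$ as for $(X,Y)$. Moreover, $Y'$ takes at most $\binom{n+k-1}{k}$ values.

\begin{IEEEproof}
The posteriors that produce a given list of decodes are described by weak and strict linear inequalities. These are preserved by averaging. So the posterior given $Y'$ produces the list $Y'$ again, and the $k$ confusion matrices are unchanged. By induction on $j$, the procedure chooses the same $w^j$ for both pairs, and it returns the same interval.

The count is the known bound for regions of a tropical hyperplane arrangement \cite{Develin}. We give a proof that includes ties. Suppose that posteriors $q$ and $q'$ produce lists $(u_j)$ and $(v_j)$ that are rearrangements of each other. For every $j$,
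\[
w^j_{u_j}q_{u_j}\ge w^j_{v_j}q_{v_j},\qquad w^j_{v_j}q'_{v_j}\ge w^j_{u_j}q'_{u_j}.
\]
All factors are positive, because every signal involved is a decode for both $q$ and $q'$. The product of all left sides equals the product of all right sides, so each inequality is an equality. The rule for ties gives $u_j\le v_j$ and $v_j\le u_j$. Thus a list is determined by its multiset of entries, and there are $\binom{n+k-1}{k}$ multisets.
\end{IEEEproof}

The interval must therefore have length at least $I(X;Y)-I(X;Y')$. We now choose $(X,Y)$, with $X$ uniform, to make this difference large.

\subsection*{The case $k\le n/3$}

Put $t=n/k\ge3$, $\ell=1+\ln(1+t)$ and $M=\lceil k\ell\rceil\le4k\ln t$. Let $Y=(X_1,\dots,X_M)$ consist of independent uniform signals. Let $X=X_A$, where $A$ is an independent uniform index. Then $I(X;Y)\ge\ln(n/M)$.

Proposition 3 gives $H(Y')\le k\ell$. Since $X$ is independent of $A$ and the $X_i$ are independent,
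\[
I(X;Y')\le I(X;Y'|A)=\frac1M\sum_{i=1}^MI(X_i;Y')\le\frac{H(Y')}M\le1 .
\]
The difference is at least $\ln t-\ln\ln t-\ln4-1$, which proves the lower bound in \eqref{eq_few}.

\subsection*{The case $k\ge n$}

We use a volume argument, as in work on channel degrading \cite{Tal}. Let $Y$ be uniform on the probability simplex, with $\Pr(X=x|Y)=Y_x$. Put $d=n-1$. The first $d$ coordinates of $Y$ have density at most $d!$, so an $\ell_1$ ball of radius $\eta$ has probability at most $(2\eta)^d$.

The merged posterior $\bar Y=\E[Y|Y']$ takes at most $\binom{d+k}{d}\le(4ek/n)^d$ values. With $\eta=n/(16ek)$, it follows that $\Pr(\|Y-\bar Y\|_1\le\eta)\le2^{-d}\le1/2$. By Pinsker's inequality,
\[
I(X;Y)-I(X;Y')=\E\,D_{\mathrm{KL}}(Y\|\bar Y)\ge\eta^2/4 .
\]
This proves the lower bound in \eqref{eq_many}.

\section{Proof of the upper bounds by construction of priors}\label{sec_upper}

We need weights for which
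\[
F(q)=\frac1k\sum_{j=1}^kr(w^j,q)
\]
approximates $H(q)$ for all $q$ at once. We obtain them by sampling the representation \eqref{eq_mean}, as is done in the approximation of zonoids \cite{BLM}. Because $W_x$ has infinite mean, we first round the weights, and we give every signal the same multiset of rounded weights.

Let $K$ and $D$ be positive integers, and put
\begin{equation}\label{eq_param}
k=KD,\qquad z=n/K,\qquad \delta=\min(1,z),\qquad L=1+|\ln z|.
\end{equation}
Independently for each $x$, let $(G^1_x,\dots,G^k_x)$ be a uniformly random ordering of the list that contains each of $1,\dots,K$ exactly $D$ times. Set
\[
w^j_x=-1/\ln(1-G^j_x/K),
\]
with $w^j_x=0$ if $G_x^j=K$. The zero weights are removed at the end.

For $\tau>0$, the inequality $w^j_xq_x\ge1/\tau$ holds exactly when $G^j_x\le m_x(q,\tau)$, where
\begin{equation}\label{eq_m}
m_x(q,\tau)=\big\lfloor K(1-e^{-\tau q_x})\big\rfloor\le K\tau q_x .
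\end{equation}
For $m\in\{0,\dots,K\}^n$, define
\[
B_j(m)=\#\{x:G^j_x\le m_x\},\qquad N(m)=\frac1k\sum_{j=1}^k\big(B_j(m)-1\big)_+ .
\]
We have $r(w,q)=\int_0^\infty(\#\{x:w_xq_x\ge s\}-1)_+\,ds$. The substitution $s=1/\tau$ gives
\begin{equation}\label{eq_layer}
F(q)=\int_0^\infty N\big(m(q,\tau)\big)\,\frac{d\tau}{\tau^2}.
\end{equation}

\subsection*{Proposition 4: the cost of rounding}

For every $q$, we have $0\le H(q)-\E F(q)\le\delta(1+L)$.

\begin{IEEEproof}
Let $U_x=1-e^{-E_x}$, which is uniform on $(0,1)$. For a fixed $j$ we may take $G^j_x=\lceil KU_x\rceil$. Then $B=B_j(m(q,\tau))$ counts the signals with $U_x\le m_x(q,\tau)/K$. The corresponding count $B^*$ for the unrounded weights $W$ uses the condition $U_x\le1-e^{-\tau q_x}$, so $B\le B^*$.

A signal $x$ is counted in $B^*$ but not in $B$ with probability at most $\min(\tau q_x,1/K)$. Such a signal adds at most one to $(B^*-1)_+-(B-1)_+$, and only if another signal is counted in $B^*$. The latter event is independent of $U_x$ and has probability at most $\min(1,\tau)$. Summing over $x$ and using \eqref{eq_mean},
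\[
0\le H(q)-\E F(q)\le\int_0^\infty\min(\tau,z)\min(\tau,1)\,\frac{d\tau}{\tau^2}=\delta\,(2+|\ln z|).
\]
\end{IEEEproof}

\subsection*{Proposition 5: one choice of weights serves all posteriors}

If $D\ge L/\delta$, there is an outcome of the construction for which $|F(q)-\E F(q)|\le41\,\delta\ln(e/\delta)$ for all $q$.

\begin{IEEEproof}
We bound the deviations of $N$ at each level $\tau$ and then integrate. By \eqref{eq_m}, only the vectors in $\mathcal M_\tau=\{m\in\{0,\dots,K\}^n:\sum_xm_x\le K\tau\}$ occur at level $\tau$. Define functions of $\tau$ by
\[
\lambda=\tfrac12\ln(1+\delta/\tau),\quad \psi=\lambda^2\tau^2e^\lambda\quad(\tau\le1);\qquad\qquad
\lambda=\delta,\quad\psi=\delta^2/8\quad(\tau>1).
\]
Note that $\lambda\ge1/3$ for $\tau\le\delta$, and that $\delta/(3\tau)\le\lambda\le\delta/(2\tau)$ for $\delta<\tau\le1$.

\emph{Step 1: a single vector.} We claim that for $m\in\mathcal M_\tau$,
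\begin{equation}\label{eq_mgf}
\E\exp\big(\pm k\lambda\,(N(m)-\E N(m))\big)\le e^{k\psi}.
\end{equation}
Random orderings of a fixed list are negatively associated, and so are unions of independent negatively associated families \cite{JoagDev}. For such a family, $\E\prod_j\phi_j\le\prod_j\E\phi_j$ whenever the $\phi_j$ are nonnegative functions of disjoint sets of variables, all nondecreasing or all nonincreasing \cite{JoagDev}. We apply this to functions of $B_1,\dots,B_k$. Each $B=B_j(m)$ is a sum of independent Bernoulli variables and has mean at most $\tau$.

Let $\tau\le1$ and $V=(B-1)_+$. Differentiating the generating function of $B$ twice gives $\E[B(B-1)u^{B-2}]\le\tau^2e^{\tau(u-1)}$ for $u\ge1$. Therefore
\[
\ln\E e^{\pm\lambda(V-\E V)}\le\E[e^{\pm\lambda V}-1\mp\lambda V]\le\frac{\lambda^2}2\,\E[V^2e^{\lambda V}]\le\frac{\lambda^2}2\,\tau^2e^\lambda\,e^{\tau(e^\lambda-1)}\le\psi,
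\]
because $V^2\le B(B-1)$ and $\tau(e^\lambda-1)\le1/2$. This proves \eqref{eq_mgf} for $\tau\le1$.

For $\tau>1$, write $(B_j-1)_+=B_j-\mathbf 1\{B_j\ge1\}$. The sum $\sum_jB_j=D\sum_xm_x$ is not random. So \eqref{eq_mgf} follows from Hoeffding's lemma for the indicators.

\emph{Step 2: all vectors at one level.} We use a union bound that charges each vector for its nonzero entries. Let
\[
\rho=\frac{\min(1,\tau/\delta)^2}{\max(1,z)},\qquad
\Lambda_\tau(m)=\sum_{x:\,m_x\ge1}\ln\frac{m_x(m_x+1)}\rho,\qquad
Z_\tau=\max_{m\in\mathcal M_\tau}\Big(k\lambda\,|N(m)-\E N(m)|-\Lambda_\tau(m)\Big).
\]
The vector $m=0$ contributes zero, so $Z_\tau\ge0$. Since $\sum_{i\ge1}1/(i(i+1))=1$, we have $\sum_{m\ne0}e^{-\Lambda_\tau(m)}\le(1+\rho)^n-1$. By \eqref{eq_mgf},
\[
\E e^{Z_\tau}\le1+2e^{k\psi}(e^{n\rho}-1)\le e^{k\psi+2n\rho}.
\]
Here $n\rho=K\min(\delta,\tau)^2/\delta\le k\min(\delta,\tau)^2$, because $D\ge1/\delta$. Jensen's inequality gives $\E Z_\tau\le k(\psi+2\min(\delta,\tau)^2)$. By \eqref{eq_layer},
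\[
|F(q)-\E F(q)|\le J_1+J_2(q),\qquad
J_1=\int_0^\infty\frac{Z_\tau}{k\lambda\tau^2}\,d\tau,\qquad
J_2(q)=\int_0^\infty\frac{\Lambda_\tau(m(q,\tau))}{k\lambda\tau^2}\,d\tau .
\]
The term $J_1$ does not depend on $q$, and $J_2(q)$ is not random.

\emph{Step 3: the random term.} Using $\lambda\le e^{\lambda/2}$ and the bounds on $\lambda$ noted above,
\[
\frac{\psi+2\min(\delta,\tau)^2}{\lambda\tau^2}\le
\begin{cases}
(2\delta/\tau)^{3/4}+6, & \tau\le\delta,\\
7\delta/\tau, & \delta<\tau\le1,\\
3\delta/\tau^2, & \tau>1.
\end{cases}
\]
Hence $\E J_1\le13\delta+7\delta\ln(1/\delta)+3\delta\le16\,\delta\ln(e/\delta)$. Fix an outcome for which $J_1$ is at most this bound.

\emph{Step 4: the charges.} First consider the range $\tau\le\delta$ if $z<1$, and all $\tau$ if $z\ge1$. There $\lambda\ge1/3$ and $\ln(1/\rho)\le|\ln z|+4\lambda$. By \eqref{eq_m},
\[
\frac{\Lambda_\tau(m(q,\tau))}\lambda\le\sum_{x:\,K\tau q_x\ge1}\big(4+3|\ln z|+3\ln2+6\ln(K\tau q_x)\big).
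\]
Over $\tau\ge1/(Kq_x)$, the integrals of $\tau^{-2}$ and of $\tau^{-2}\ln(K\tau q_x)$ both equal $Kq_x$. Since $\sum_xq_x=1$, this range contributes at most $13L/D\le13\delta$ to $J_2(q)$.

The remaining range is $\tau>\delta$ when $z<1$. There $\rho=1$ and $n=K\delta$. Concavity of the logarithm gives
\[
\Lambda_\tau(m(q,\tau))\le2\sum_x\ln(1+K\tau q_x)\le2n\ln(2\tau/\delta).
\]
Also $1/\lambda\le3\min(1,\tau)/\delta$. This range contributes at most
\[
\frac6D\int_\delta^\infty\ln\frac{2\tau}\delta\,\min(1,\tau)\,\frac{d\tau}{\tau^2}\le\frac6D\big(L(L-1)+L+\ln2\big)\le\frac{12L^2}D\le12\,\delta\ln(e/\delta).
\]
Adding the three contributions proves the proposition.
\end{IEEEproof}

\subsection*{Choice of the parameters}

Replacing the zero weights by $\theta>0$ changes $F(q)$ by at most $\theta$. So if $D\ge L/\delta$, Propositions 4 and 5 give $KD$ positive weight vectors such that, for every channel,
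\begin{equation}\label{eq_sandwich}
-42\,\delta\ln\frac e\delta\ \le\ H(X|Y)-\frac1{KD}\sum_{j=1}^{KD}\epsilon_{w^j}\ \le\ \delta(1+L)+42\,\delta\ln\frac e\delta .
\end{equation}
This interval has length $\ln z+86$ if $z\ge1$, and at most $86\,z\ln(e/z)$ if $z\le1$. From now on $k$ is the given number of decoders, and we need only $KD\le k$.

Let $t=n/k\ge3$ and $D=\lceil4\ln t\rceil$, so that $5\le D\le5\ln t$. If $k<D$, the trivial interval $[0,\ln n]$ has length at most $\ln t+\ln D$. Otherwise take $K=\lfloor k/D\rfloor$. Then $1\le z\le2Dt$, and
\[
L\le1+\ln(2D)+\ln t\le3D/4+D/4=D .
\]
So \eqref{eq_sandwich} applies, and its length is at most $\ln t+\ln(10\ln t)+86$. This proves the upper bound in \eqref{eq_few}.

For $k\ge n$, let $s\ge1$ be the largest integer with $s\lceil s\ln(es)\rceil\le k/n$. Take $K=ns$ and $D=\lceil s\ln(es)\rceil$. Then $z=1/s$ and $D\ge L/\delta$, so the length is at most $86\ln(es)/s$. We have $s\le k/n$, and maximality gives $k/n=O(s^2\ln(es))$. This proves the upper bound in \eqref{eq_many} and completes the proof of Theorem~\ref{thm_det}.

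\section{Discussion}

The gap between the tight bounds of \cite{Hledik} and of data processing can be closed with MAP confusion matrices alone, by varying the prior that the decoder assumes. One random prior reduces the mean error to a constant. A guarantee for all channels at once needs a number of priors proportional to the number of signals, because a channel can discard everything except the decodes without changing any of the measured matrices.

Some quantitative questions remain. The two sides of \eqref{eq_few} differ in the sign of the second-order term, and the exponents in \eqref{eq_many} do not match. We have not optimized the constants. Theorem~\ref{thm_random} gives the exact worst case of the estimator $\hat H_k$, but we have not shown that its dependence on $k$ is the best among all randomized procedures.

In applications, the decoder is learned and its confusion matrix is estimated from samples. Since $\epsilon_w$ is linear in the matrix, evaluation on independent test data adds no bias. It does add sampling error, which our bounds do not cover and which the large weights can amplify. A suboptimal decoder can only lower the estimate of mutual information. Controlling these two effects for specific learning methods would turn Theorem~\ref{thm_random} into a finite-sample guarantee.

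\end{document}
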